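# Exactly Fair Best Arm Identification with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints in bandits often depend on the unknown means. In Best Arm Identification (BAI), such constraints have so far been met only asymptotically or with a failure probability. We study *exact fairness*: under every model, and given any past schedule, the law of the next arm must satisfy the constraint. We determine which allocations an exactly fair learner can sustain. They are the *self-certifying* allocations: for every alternative model, their divergence from that model's fair set is at most the information they collect against it. This gives a new characteristic time for BAI, a lower bound, and an algorithm that attains the bound. The results cover model-dependent minimum rates and meritocratic fairness. If some positive allocation is fair under all models, the algorithm is exactly fair in every round. Otherwise it uses a vanishing fraction of announced calibration rounds whenever this is possible. For meritocratic fairness we express the complexity in terms of the gaps, up to universal constants.

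## I. Introduction

A learner that distributes time slots, exposure or treatments may owe each arm a share that depends on its quality. The quality is unknown, so the learner has to meet an obligation that it cannot compute.

Russo and Vannella [1] introduced fair BAI and found its asymptotic sample complexity. Their algorithm meets pre-specified rates in every round, but model-dependent rates only as the error probability vanishes. They remark that asymptotic guarantees are hard to avoid for such constraints, and list this as the first limitation of their work.

We show that per-round guarantees are possible, and we find their price. Consider an auditor who knows the true means and sees which arms are selected, but does not see the current rewards. We require that this auditor's forecast of the next arm be fair. A schedule that adapts to the model reveals information about it, and that information has to come from the rewards which the same schedule collects. For a broad class of constraints, this turns out to be the only obstruction. Our contributions are as follows.

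1. *The exactly fair setting.* In §III we define a per-round guarantee for model-dependent constraints, with no failure probability.
2. *Lower bound.* In §IV we show that exactly fair learners are confined to a convex set $\Sigma^\circ(\theta)$ of self-certifying allocations. This yields a characteristic time $T^\circ(\theta)$.
3. *The price of exact fairness.* For meritocratic fairness with $K$ arms, exactness can multiply the sample complexity by order $K$. For softmax rates there is a sharp temperature threshold. In contrast, the averaged constraint of [1] can be met at every confidence level at no asymptotic cost.
4. *Optimal algorithm.* In §V we give a sampling rule that optimizes any continuous concave objective over $\Sigma^\circ(\theta)$, simultaneously for all $\theta$. For BAI it attains $T^\circ(\theta)$.

Proofs are in the appendices.

## II. Related Work

*Known constraints.* Pre-specified rates have been studied for regret [6], for BAI [1], and for contextual BAI [9]. Known linear constraints are treated in [8]. The algorithms of [1, 8, 9] build on Track-and-Stop [2] and optimize over the feasible allocations.

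*Unknown constraints.* In [10, 11] the constraint concerns the final recommendation. Safe BAI [12] and the meritocratic bandits of Joseph et al. [4] constrain each round, but allow failure with probability $\delta$. The definition in [4] conditions on the rewards and permits failure, whereas ours conditions on the schedule and permits none. Fairness of exposure [5] bounds a cumulative violation. The closest work is [1]. To our knowledge, neither the sustainable allocations nor the optimal sample complexity was known under exact model-dependent fairness.

*Techniques.* Bernoulli factories [13, 14] sample exactly from a law that depends on an unknown parameter, and have been used to obtain exact incentive guarantees [15]. Li and Liu [16] relate exact sequential reproduction of experiments to Kullback–Leibler dominance. In our problem no output law is prescribed, and the output is itself the schedule that supplies the input. From the factory literature we borrow the subtraction of a dominated part of a law. Hiding a rare improper decision among proper ones is reminiscent of [17]. The lower bound uses betting against a convex null [18], and a running maximum to change filtration, as in [19].

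## III. Problem Setting

### A. Multi-Armed Bandit Model

There are $K\ge2$ arms with means $\theta\in\mathbb R^K$. In round $t$ the learner, which may randomize, selects $a_t$ and observes $r_t\sim\mathcal N(\theta_{a_t},1)$. Let $N(t)$ be the vector of counts and $\hat\theta(t)$ the vector of empirical means, set to zero for unplayed arms.

Let $\Theta$ be the set of models with a unique best arm $a^\star$. Put $\Delta_a=\theta_{a^\star}-\theta_a$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$. We write $\mathcal S$ for the probability simplex and $|\cdot|$ for the maximum norm. A vector is *positive* if all its entries are. For $w\in\mathbb R_+^K$ define, with $0/0=0$,

$$
I_{\theta,\lambda}(w)=\frac12\sum_a w_a(\theta_a-\lambda_a)^2,\qquad
\Psi(\theta,w)=\max_b\min_{a\ne b}\frac{w_aw_b\,(\theta_b-\theta_a)_+^2}{2(w_a+w_b)} .
$$

The function $\Psi$ is continuous, and it is concave and homogeneous in $w$. For $\theta\in\Theta$ it equals the infimum of $I_{\theta,\lambda}(w)$ over the $\lambda\in\Theta$ with a different best arm [2].

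An algorithm consists of a sampling rule, a stopping time $\tau_\delta$ and a recommendation. It is *$\delta$-PAC* if, for every $\theta\in\Theta$, it stops almost surely and errs with probability at most $\delta$.

### B. Exactly Fair Best Arm Identification

A *fairness constraint* is a family of closed convex sets $\Sigma(\theta)\subseteq\mathcal S$, $\theta\in\mathbb R^K$, each containing a positive vector. There are two main examples.

1. *Minimum rates* [1]: $\Sigma(\theta)=\{w\in\mathcal S:w\ge p(\theta)\}$.
2. *Meritocracy* [4]: $\Sigma(\theta)=\{w\in\mathcal S:\theta_a\ge\theta_b\Rightarrow w_a\ge w_b\}$.

Together with $a_t$, the learner announces a label $z_t$. The round is *regular* if $z_t=1$ and is a *calibration* round if $z_t=0$. Both kinds count toward the sample complexity. Let $C(t)$ be the number of calibration rounds up to time $t$, and let $\mathcal H_t=(z_1,a_1,\dots,z_t,a_t)$ be the schedule.

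**Definition III.1.** A sampling rule is *exactly fair* if, for all $\theta\in\mathbb R^K$ and $t\ge1$,

$$
\mathbb P_\theta(a_t=\cdot\mid \mathcal H_{t-1}=h,\ z_t=1)\in\Sigma(\theta)
$$

for every $h$ such that the conditioning event has positive probability.

*Remark III.1.* If we also conditioned on all past rewards, the law of $a_t$ would not depend on $\theta$. It would have to lie in $\bigcap_\theta\Sigma(\theta)$, so no adaptation of fairness to the model would be possible. For the same reason, the first round cannot be regular when this intersection is empty. Our algorithm uses no calibration when the intersection contains a positive vector, as it does for meritocracy.

Our algorithm needs the following condition. The lower bound does not.

**Assumption III.1.** For every $c\in\mathbb R^K$ and every $w$ in the relative interior $\operatorname{ri}\Sigma(c)$, there is a measurable map $q:\mathbb R^K\to\mathcal S$ such that:

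- $q=w$ on a neighborhood of $c$, and $\inf_{y,a}q_a(y)>0$;
- for all sufficiently large $n$, we have $\mathbb E\,q(Y)\in\Sigma(\theta)$ for every $\theta$, where $Y\sim\mathcal N(\theta,\mathrm{Id}/n)$.

We call $q$ a *local rule* for $(c,w)$.

**Lemma III.1.** Assumption III.1 holds for meritocracy. It also holds for minimum rates when $p\ge0$ is uniformly continuous and $\sup_\theta\sum_ap_a(\theta)<1$.

*Remark III.2.* Some condition is necessary. Suppose that $\sum_ap_a\equiv1$ and that an exactly fair rule has a regular round with positive probability. Then $p_a(\theta)$ is a ratio of probabilities of events that involve finitely many Gaussian rewards. Hence $p$ must be real analytic.

## IV. Sample Complexity Lower Bound and the Price of Exact Fairness

### A. Sample complexity lower bound

Let $D_\lambda(w)=\min_{q\in\Sigma(\lambda)}\mathrm{KL}(w\|q)$. This function is convex and lower semicontinuous in $w$. The *self-certifying allocations* are

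$$
\boxed{\ \Sigma^\circ(\theta)=\{w\in\mathcal S:\ D_\lambda(w)\le I_{\theta,\lambda}(w)\ \text{ for all }\lambda\in\mathbb R^K\}.\ }\tag{1}
$$

The left side of the inequality is the evidence against $\lambda$ that a schedule with frequencies $w$ displays per round. The right side is the evidence that its rewards supply.

The set $\Sigma^\circ(\theta)$ is convex, and its graph in $(\theta,w)$ is closed. It contains $\bigcap_\lambda\Sigma(\lambda)$, and taking $\lambda=\theta$ shows that it is contained in $\Sigma(\theta)$. Define

$$
T^\circ(\theta)=\inf_{w\in\Sigma^\circ(\theta)}\frac1{\Psi(\theta,w)}
=2\inf_{w\in\Sigma^\circ(\theta)}\max_{a\ne a^\star}\frac{w_a^{-1}+w_{a^\star}^{-1}}{\Delta_a^2},\tag{2}
$$

with $\inf\emptyset=\infty$. Let $T^\star_\Sigma(\theta)$ be the same infimum over $\Sigma(\theta)$. For minimum rates this is the constant $T_p^\star$ of [1]. For pre-specified constraints the two sets coincide, so $T^\circ=T^\star_\Sigma$.

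**Theorem IV.1.**

(a) For any exactly fair sampling rule and any $\theta$, almost surely on the event $\{C(t)/t\to0\}$, every limit point of $N(t)/t$ lies in $\Sigma^\circ(\theta)$.

(b) Let $\theta\in\Theta$. Any family of exactly fair $\delta$-PAC algorithms with $\mathbb E_\theta C(\tau_\delta)=o(\log(1/\delta))$ satisfies

$$
\liminf_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}\ge T^\circ(\theta).
$$

### B. The Price of Exact Fairness

*Case 1, meritocracy.* The constraint only orders the selection probabilities. When imposed exactly, it also bounds their long-run ratios.

**Proposition IV.1.** Under meritocracy, every $w\in\Sigma^\circ(\theta)$ is positive and satisfies

$$
(w_a-w_b)^2\le w_aw_b(\theta_a-\theta_b)^2,\quad\text{hence}\quad |\log w_a-\log w_b|\le|\theta_a-\theta_b|.\tag{3}
$$

For every $\theta\in\Theta$ we have $H(\theta)\le T^\circ(\theta)\le72H(\theta)$, where

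$$
H(\theta)=\sum_{a\ne a^\star}\left(\frac1{\Delta_a^2}+\frac1{\Delta_{\min}^2(1+\Delta_a^2)}\right).
$$

Thus a learner that never favors a worse arm must treat similar arms similarly, in the spirit of [7].

The allocation proportional to $\max(\Delta_a,\Delta_{\min})^{-2}$ is meritocratic, which gives $T^\star_\Sigma\le8\sum_{a\ne a^\star}\Delta_a^{-2}$. The second term of $H$ is therefore the price of exactness. If one gap equals $K^{-1/2}$ and the others equal $1$, then $T_\Sigma^\star=O(K)$, while $T^\circ$ is of order $K^2$.

*Case 2, softmax rates.* Let $p(\theta)=p_0s(\theta)$, where $s(\theta)=\mathrm{softmax}(\eta\theta)$ and $\eta>0$. Put $\sigma=\min_as_a(\theta)$ and

$$
\kappa(\sigma)=\frac{2\sigma(1-\sigma)}{1-2\sigma}\log\frac{1-\sigma}{\sigma},\qquad\kappa(1/2)=1 .
$$

**Proposition IV.2.** If $\eta^2\le\kappa(\sigma)$, then $\Sigma^\circ(\theta)=\Sigma(\theta)$ for every $p_0\in[0,1]$. If $\eta^2>\kappa(\sigma)$, then $\Sigma^\circ(\theta)=\emptyset$ for all $p_0$ sufficiently close to $1$.

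*Case 3, averaged constraints.* For pre-specified rates, [1] defines fairness at a fixed $\delta$ through expected counts. That weaker requirement extends to model-dependent rates for free, even when $\sum_ap_a\equiv1$.

**Proposition IV.3.** Consider minimum rates with $p$ continuous on $\Theta$. There are $\delta$-PAC algorithms with finite expected stopping time such that, for all $\theta\in\Theta$,

$$
\mathbb E_\theta N_a(\tau_\delta)\ge p_a(\theta)\,\mathbb E_\theta\tau_\delta\ \text{ for all }a\text{ and }\delta,
\qquad
\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}\le T_\Sigma^\star(\theta).
$$

## V. The SC-TaS Algorithm

We now describe Self-Certifying Track-and-Stop (SC-TaS), under Assumption III.1. Fix a continuous objective $\Phi:\mathbb R^K\times\mathcal S\to\mathbb R$ that is concave in $w$, and put $\Phi^\circ(\theta)=\max_{w\in\Sigma^\circ(\theta)}\Phi(\theta,w)$. For BAI we take $\Phi=\Psi$.

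Fix also a positive $u\in\mathcal S$, with smallest entry $u_{\min}$. If possible, choose $u\in\bigcap_\theta\Sigma(\theta)$ and label every round regular. Otherwise, the calibration rounds are those in which the arm is drawn from $u$.

### A. Sampling rule

The sampling rule stores rewards and *reads* each of them at most once. A local rule applied to unread rewards gives an exactly fair decision. However, it consumes many rewards, and a round yields only one. The key step is to reproduce the law of many such decisions while usually reading about one reward per decision.

**Definition V.1.** An *$\varepsilon$-plan* consists of a center $c$, a radius $R>0$, a target $w\in\mathcal S$, an integer $n\ge8/\varepsilon$, and a sampler. The sampler reads at most $M=n(n+1)$ fresh rewards of each arm and returns $x\in[K]^n$. It must have two properties.

- **(P1)** For every $\theta\in\mathbb R^K$, the law of $x_i$ given $x_1,\dots,x_{i-1}$ lies in $\Sigma(\theta)$.
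- **(P2)** If $|\theta-c|<R$, the call is *fast* with probability at least $1-2n^{-3}$. A fast call reads $\lceil n(w_a+2\varepsilon)\rceil$ rewards of each arm $a$, and returns a sequence whose frequencies are within $\varepsilon$ of $w$.

**Lemma V.1.** For every $c$, every $w^0\in\Sigma^\circ(c)$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-plan with center $c$ and $|w-w^0|<\varepsilon$.

For each *level* $k\ge1$, choose $\varepsilon=\varepsilon_k$ so small that $\varepsilon'=17\varepsilon/u_{\min}$ has two properties. First, $\varepsilon'\le1/k$. Second, on $\{|\theta|\le k+1\}\times\mathcal S$, moving both arguments by at most $\varepsilon'$ changes $\Phi$ by at most $1/(2k)$.

The set $\{(\theta,w^0):|\theta|\le k,\ w^0\in\Sigma^\circ(\theta)\}$ is compact. By Lemma V.1, there is a finite *menu* of $\varepsilon$-plans such that each of its points satisfies $|\theta-c|<R/3$ and $|w^0-w|<\varepsilon$ for some plan in the menu.

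> **Algorithm 1: an epoch of length $\ell$ at level $k$.**
>
> 1. Draw $\lceil\varepsilon\ell\rceil$ arms from $u$. Read their rewards and form the empirical means $\tilde\theta$.
> 2. Among the plans with $|\tilde\theta-c|\le2R/3$, select one that maximizes $\Phi(\tilde\theta,w)$. If there is none, draw from $u$ until the epoch ends.
> 3. Repeat until $\ell$ rounds have been played. If some arm has fewer than $M$ unread rewards from this epoch, draw one arm from $u$ (a *refill*). Otherwise, call the sampler on the oldest unread rewards and play the block of $n$ arms that it returns. The last block may be truncated.

**Lemma V.2.** For each $k$ there is $\ell_k$ with the following property. Let $\ell\ge\ell_k$, $|\theta|\le k$ and $\Sigma^\circ(\theta)\ne\emptyset$. With probability at least $1-\ell^{-9}$, the epoch makes at most $\ell/k$ draws from $u$, and its frequency vector $f$ satisfies $\Phi(\theta,f)\ge\Phi^\circ(\theta)-1/k$.

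SC-TaS runs epochs $j=1,2,\dots$. Epoch $j$ has length $j$ and ends at time $t_j=j(j+1)/2$. Its level is the largest $k\le j$ with $\ell_k\le j$. If there is no such $k$, all its arms are drawn from $u$. The sampling rule does not depend on $\delta$.

### B. Stopping rule

Let $\tilde N_a=N_a^2/(N_a+1)$, and put

$$
Z(t)=\Psi\big(\hat\theta(t),\tilde N(t)\big),\qquad\beta(\delta,t)=\log\frac1\delta+\frac K2\log(1+t).
$$

The algorithm stops at the end of the first epoch with $Z(t_j)\ge\beta(\delta,t_j)$, and recommends the empirical best arm.

### C. Sample Complexity and Fairness Guarantees

**Proposition V.1.** SC-TaS is exactly fair. This remains true if we also condition on the rewards of all completed epochs.

Rewards may therefore be published after a delay of $O(\sqrt t)$, and the decision to continue may be public. When there is no calibration, summing over rounds gives $\mathbb E_\theta N(\tau_\delta)/\mathbb E_\theta\tau_\delta\in\Sigma(\theta)$ for every $\delta$ and $\theta\in\Theta$.

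**Theorem V.1.** Suppose that Assumption III.1 holds.

(a) For every $\theta$ with $\Sigma^\circ(\theta)\ne\emptyset$, almost surely $C(t)/t\to0$ and $\Phi(\theta,N(t)/t)\to\Phi^\circ(\theta)$.

(b) With $\Phi=\Psi$, SC-TaS is $\delta$-PAC, and $\mathbb E_\theta\tau_\delta<\infty$ for all $\theta\in\Theta$. Whenever $T^\circ(\theta)<\infty$,

$$
\lim_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}=T^\circ(\theta),
\qquad
\mathbb E_\theta C(\tau_\delta)=o(\log(1/\delta)).
$$

If $\bigcap_\theta\Sigma(\theta)$ contains a positive vector, then $C\equiv0$ and $T^\circ$ is finite on all of $\Theta$.

Taking $\Phi=-|w-w^0|$ shows that every $w^0\in\Sigma^\circ(\theta)$ is sustained by some exactly fair rule. With Theorem IV.1(a), this identifies $\Sigma^\circ(\theta)$ as the set of sustainable allocations. Taking $\Phi=w\cdot\theta$ gives the best possible long-run reward under exact fairness.

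## VI. Conclusions

Model-dependent fairness can be guaranteed round by round. Its price is to replace the fair set $\Sigma(\theta)$ by the self-certifying set $\Sigma^\circ(\theta)$, for identification as well as for reward maximization.

Three limitations remain. (i) The fairness guarantee is non-asymptotic, but the sample complexity analysis is asymptotic. (ii) The menus come from compactness, so we make no claim of computational efficiency and report no experiments. (iii) For model-dependent rates with $\sum_ap_a\equiv1$, we prove the lower bound and the averaged guarantee, but no matching per-round upper bound.

## References

[1] A. Russo, F. Vannella. Fair best arm identification with fixed confidence. arXiv:2408.17313, 2024.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

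[4] M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: Classic and contextual bandits. NeurIPS, 2016.

[5] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML, 2021.

[6] V. Patil, G. Ghalme, V. Nair, Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. JMLR, 2021.

[7] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

[8] E. Carlsson, D. Basu, F. Johansson, D. Dubhashi. Pure exploration in bandits with linear constraints. AISTATS, 2024.

[9] G. Gan et al. Fairness-aware design for contextual experiments: Guaranteeing reliability and equity in heterogeneous subgroups. arXiv:2611.01867, 2026.

[10] U. Das, D. Basu. Learning to explore with Lagrangians for bandits under unknown constraints. arXiv:2410.18844.

[11] Y. Wu, Z. Zheng, T. Zhu. Best arm identification with fairness constraints on subpopulations. arXiv:2304.04091, 2023.

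[12] Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. AISTATS, 2022.

[13] M. Keane, G. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[14] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[15] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[16] Z. Li, T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

[17] Y. Mansour, A. Slivkins, V. Syrgkanis. Bayesian incentive-compatible bandit exploration. EC, 2015.

[18] P. Grünwald, R. de Heide, W. Koolen. Safe testing. J. R. Stat. Soc. B, 2024.

[19] Y. J. Choe, A. Ramdas. Combining evidence across filtrations. arXiv:2402.09698, 2024.

[20] H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist., 1970.

[21] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

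[22] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.

[23] D. Berend, A. Kontorovich. On the concentration of the missing mass. Electron. Commun. Probab., 2013.

## Appendix A. Lower Bound and the Price of Exact Fairness

### A. Proof of Theorem IV.1

Call a positive vector $g$ a *bet against $\lambda$* if $q\cdot g\le1$ for all $q\in\Sigma(\lambda)$. We first show that $w\in\mathcal S$ lies in $\Sigma^\circ(\theta)$ if

$$
\sum_aw_a\log g_a\le I_{\theta,\lambda}(w)\quad\text{for all }\lambda\text{ and all bets }g\text{ against }\lambda.\tag{4}
$$

Let $q^*$ attain $D_\lambda(w)$, which is finite. Put $g_a^*=w_a/q_a^*$ on the support of $w$, and $g_a^*=0$ elsewhere. First-order optimality gives $q\cdot g^*\le1$ on $\Sigma(\lambda)$. Applying (4) to $(1-\epsilon)g^*+\epsilon\mathbf 1$ and letting $\epsilon\to0$ gives $D_\lambda(w)\le I_{\theta,\lambda}(w)$.

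Now fix $\lambda$ and a bet $g$. By exact fairness,

$$
W_t=\prod_{s\le t:\,z_s=1}g_{a_s}
$$

is a $\mathbb P_\lambda$-supermartingale in the filtration of the schedule. The likelihood ratio $\Lambda_t=d\mathbb P_\lambda/d\mathbb P_\theta$ of the full history satisfies

$$
\log\Lambda_t=\sum_{s\le t}(\lambda_{a_s}-\theta_{a_s})(r_s-\theta_{a_s})-I_{\theta,\lambda}(N(t)).\tag{5}
$$

(a) We have $\mathbb E_\theta[W_t\Lambda_t]=\mathbb E_\lambda W_t\le1$. By Markov's inequality and Borel–Cantelli, almost surely $W_t\Lambda_t\le t^2$ for all large $t$. The sum in (5) is $o(t)$ by the martingale strong law. Take logarithms and divide by $t$. On $\{C(t)/t\to0\}$, every limit point of $N(t)/t$ then satisfies (4) for this pair $(\lambda,g)$.

Each pair defines a closed half-space. By the Lindelöf property, countably many of them have the same intersection as the whole family. This proves (a).

(b) Take a sequence $\delta\to0$ that attains the lower limit, which we may assume finite. Write $\tau=\tau_\delta$. Along a subsequence, $\mathbb E_\theta N(\tau)/\mathbb E_\theta\tau$ converges to some $w\in\mathcal S$.

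By [3, Lemma 1], $I_{\theta,\lambda}(\mathbb E_\theta N(\tau))\ge\log(1/(2.4\delta))$ for every $\lambda\in\Theta$ with a different best arm. Hence

$$
\Psi(\theta,\mathbb E_\theta N(\tau))\ge\log\frac1{2.4\delta}.\tag{6}
$$

In particular, $\mathbb E_\theta\tau\to\infty$ and $\mathbb E_\theta C(\tau)=o(\mathbb E_\theta\tau)$.

For an arbitrary pair $(\lambda,g)$, Ville's inequality gives $\mathbb P_\lambda(\sup_tW_t\ge y)\le1/y$. So, for $\alpha\in(0,1)$,

$$
\mathbb E_\theta[W_\tau^\alpha\Lambda_\tau]=\mathbb E_\lambda[W_\tau^\alpha;\tau<\infty]\le\mathbb E_\lambda\sup_tW_t^\alpha\le\frac1{1-\alpha}.
$$

This step does not require $\tau$ to be a stopping time of the schedule. Jensen's inequality and Wald's identity now give

$$
\alpha\,\mathbb E_\theta\log W_\tau\le I_{\theta,\lambda}(\mathbb E_\theta N(\tau))+\log\frac1{1-\alpha}.
$$

Divide by $\mathbb E_\theta\tau$, let $\delta\to0$, and then let $\alpha\to1$. We obtain (4), so $w\in\Sigma^\circ(\theta)$. The claim follows from (6) and the continuity of $\Psi$. ∎

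### B. Proof of Proposition IV.1

*The pairwise bound.* Let $w\in\Sigma^\circ(\theta)$. The first inequality in (3) is trivial if $w_a+w_b=0$. Otherwise put $\omega=w_a/(w_a+w_b)$, and obtain $\lambda$ from $\theta$ by replacing both $\theta_a$ and $\theta_b$ with $\omega\theta_a+(1-\omega)\theta_b$. Every $q\in\Sigma(\lambda)$ has $q_a=q_b$. The chain rule and Pinsker's inequality give

$$
(w_a+w_b)\frac{(2\omega-1)^2}2\le D_\lambda(w)\le I_{\theta,\lambda}(w)=(w_a+w_b)\frac{\omega(1-\omega)(\theta_a-\theta_b)^2}2 .
$$

This is the first inequality in (3), and it forces $w$ to be positive. The second follows from $|\log x|\le|\sqrt x-1/\sqrt x|$.

*Lower bound.* Put $x=w/\Psi(\theta,w)$, so that $2(x_a^{-1}+x_{a^\star}^{-1})\le\Delta_a^2$ for $a\ne a^\star$. Then $x_a\ge2/\Delta_a^2$. Since $x_{a^\star}\ge x_a$, we also have $x_{a^\star}\ge4/\Delta_{\min}^2$. By (3),

$$
x_a\ge\frac{x_{a^\star}}{2+\Delta_a^2}\ge\frac2{\Delta_{\min}^2(1+\Delta_a^2)}.
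$$

Averaging the two bounds on $x_a$ gives $1/\Psi(\theta,w)=\sum_ax_a\ge H(\theta)$.

*Upper bound.* Put $\gamma^2=4+\Delta_{\min}^2$ and $F(y)=1/(\gamma^2+(\theta_{a^\star}-y)_+^2)$. Let $w_a\propto F(\theta_a)$. Since $F$ is nondecreasing, the allocation $q_a\propto F(\lambda_a)$ lies in $\Sigma(\lambda)$ for every $\lambda$.

The function $F^{-1/2}$ is 1-Lipschitz and at least $2$. Therefore $\phi_a=\log(F(\lambda_a)/F(\theta_a))$ satisfies $|\phi_a|\le2\log(1+d_a)$, where $d_a=|\lambda_a-\theta_a|/2$. It follows that

$$
e^{\phi_a}-1-\phi_a\le e^{|\phi_a|}-1-|\phi_a|\le(1+d_a)^2-1-2\log(1+d_a)\le2d_a^2 .
$$

Hence

$$
\mathrm{KL}(w\|q)=\log\sum_aw_ae^{\phi_a}-\sum_aw_a\phi_a\le\sum_aw_a(e^{\phi_a}-1-\phi_a)\le I_{\theta,\lambda}(w),
$$

and $w\in\Sigma^\circ(\theta)$.

Put $f_a=\gamma^2/(\gamma^2+\Delta_a^2)$. Then $f_{a^\star}=1$, and the second best arm has $f_a\ge1/2$. Thus

$$
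\frac1{\Psi(\theta,w)}=2\Big(\frac2{\Delta_{\min}^2}+\frac1{\gamma^2}\Big)\sum_af_a\le18\sum_{a\ne a^\star}\frac{f_a}{\Delta_{\min}^2}\le72H(\theta).
$$

The last step uses $f_a/\Delta_{\min}^2\le4/(\Delta_{\min}^2(1+\Delta_a^2))+1/\Delta_a^2$. ∎

### C. Proof of Proposition IV.2

View $h\in\mathbb R^K$ as a random variable under $s(\theta)$. Then $\mathrm{KL}(s(\theta)\|s(\theta+h))=\log\mathbb Ee^{\eta(h-\mathbb Eh)}$. We claim that

$$
\mathrm{KL}(s(\theta)\|s(\theta+h))\le\tfrac12\mathbb Eh^2\quad\text{for all }h\tag{7}
$$

holds if and only if $\eta^2\le\kappa(\sigma)$. It suffices to consider centered $h$, with variance $v>0$.

Cantelli's inequality gives $\max h\le b:=\sqrt{v(1-\sigma)/\sigma}$. Bennett's lemma [21, Lemma 2.4.1] states that, among centered variables with variance $v$ that are at most $b$, the two-point variable with upper value $b$ maximizes $\mathbb Ee^{\eta h}$. That variable is $(B-\sigma)\sqrt{v/(\sigma(1-\sigma))}$, with $B\sim\mathrm{Bernoulli}(\sigma)$. It is realized here by taking $B$ to be the indicator of a least likely arm.

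The Kearns–Saul inequality [22, 23] states that

$$
\log\mathbb Ee^{t(B-\sigma)}\le\frac{(1-2\sigma)\,t^2}{4\log((1-\sigma)/\sigma)}.
$$

Equality holds at $t=2\log((1-\sigma)/\sigma)$. For $\sigma=1/2$ the bound is $t^2/8$, which is sharp as $t\to0$. The supremum of $2v^{-1}\log\mathbb Ee^{\eta h}$ is therefore $\eta^2/\kappa(\sigma)$, which proves the claim.

Suppose that (7) holds. Write $w\in\Sigma(\theta)$ as $p_0s(\theta)+(1-p_0)y$ with $y\in\mathcal S$, and put $q=p_0s(\lambda)+(1-p_0)y\in\Sigma(\lambda)$. Joint convexity gives

$$
\mathrm{KL}(w\|q)\le p_0I_{\theta,\lambda}(s(\theta))\le I_{\theta,\lambda}(w).
$$

Suppose instead that (7) fails at $h=\lambda-\theta$. As $p_0\to1$, the sets $\Sigma(\theta)$ and $\Sigma(\lambda)$ shrink to the positive vectors $s(\theta)$ and $s(\lambda)$. By continuity, for $p_0$ close to $1$ we have $D_\lambda(w)>I_{\theta,\lambda}(w)$ on all of $\Sigma(\theta)$. ∎

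## Appendix B. The SC-TaS Algorithm

### A. Local rules: proof of Lemma III.1

*Minimum rates.* Here $w\in\operatorname{ri}\Sigma(c)$ means that $w-p(c)$ is positive. Set $q=w$ on a small ball around $c$, and $q_a(y)=p_a(y)+(1-\sum_bp_b(y))/K$ elsewhere. Then $q\ge p+\zeta\mathbf 1$ everywhere, for some $\zeta>0$. By uniform continuity and boundedness, $\sup_\theta|\mathbb Ep(Y)-p(\theta)|\le\zeta$ for large $n$. Hence $\mathbb Eq(Y)\ge p(\theta)$.

*Meritocracy.* The set $\Sigma(c)$ contains the uniform vector, so $w\in\operatorname{ri}\Sigma(c)$ is positive. Let $q(y)$ be the rearrangement of the entries of $w$ in the order of $y$, with ties broken by index. Arms that are tied in $c$ have equal weights, so $q=w$ near $c$.

Suppose that $\theta_a\ge\theta_b$. Pair each $y$ that has distinct entries and $y_a>y_b$ with the vector $y'$ obtained by exchanging these two entries. Then $(q_a-q_b)(y)=-(q_a-q_b)(y')\ge0$, and the density of $Y$ is at least as large at $y$ as at $y'$. Hence $\mathbb Eq_a(Y)\ge\mathbb Eq_b(Y)$. ∎

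### B. The sampler: proof of Lemma V.1

*Step 1: an interior target.* Take $w^1\in\operatorname{ri}\Sigma(c)$ and a local rule $q$ for $(c,w^1)$. For $\lambda$ near $c$, we have $\mathbb E_\lambda q(Y)\to w^1$ as $n\to\infty$. Since $\Sigma(\lambda)$ is closed, it contains $w^1$, and so $D_\lambda(w^1)=0$. For all $\lambda$, we have $D_\lambda(w^1)\le\log(1/\inf_{y,a}q_a(y))$. Hence $D_\lambda(w^1)\le I_{c,\lambda}(b\mathbf 1)$ for some finite $b$ and all $\lambda$.

Put $w=(1-\alpha)w^0+\alpha w^1$, where $0<\alpha<\varepsilon$ and $\alpha b\le\varepsilon$. Then $w\in\operatorname{ri}\Sigma(c)$ and $|w-w^0|<\varepsilon$. By convexity, $D_\lambda(w)\le I_{c,\lambda}(w+\varepsilon\mathbf 1)$.

For the rest of this proof, balls are taken in the norm $\|h\|^2=\sum_a(w_a+2\varepsilon)h_a^2$. Choose $\xi\in(0,1)$ such that $(1-\xi)^2(w_a+2\varepsilon)>w_a+\varepsilon$ for all $a$. Then

$$
D_\lambda(w)<\varphi(\lambda):=\tfrac12(1-\xi)^2\|\lambda-c\|^2\qquad(\lambda\ne c).\tag{8}
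$$

*Step 2: finitely many local rules.* Let $q^c$ be a local rule for $(c,w)$. Choose $\rho_c,\zeta>0$ such that $q^c=w$ on the closed ball $B(c,4\rho_c)$ and $q^c_a\ge\zeta$ everywhere. Choose $\bar\rho>2\rho_c$ such that $\varphi(y)\ge\log(1/\zeta)$ whenever $\|y-c\|\ge\bar\rho-\rho_c$.

Let $\lambda$ belong to the annulus $A=\{2\rho_c\le\|\lambda-c\|\le\bar\rho\}$. By (8), there is $w^\lambda\in\operatorname{ri}\Sigma(\lambda)$ with $\mathrm{KL}(w\|w^\lambda)<\varphi(\lambda)$. Let $q^\lambda$ be a local rule for $(\lambda,w^\lambda)$. By continuity there is $\rho_\lambda>0$ such that, whenever $\|y-\lambda\|\le3\rho_\lambda$ and $|f-w|\le\rho_\lambda$,

$$
q^\lambda(y)=w^\lambda,\qquad\sum_af_a\log\frac{w_a}{w^\lambda_a}\le\varphi(y).\tag{9}
$$

Cover $A$ by finitely many balls $B(\lambda,\rho_\lambda)$. Let $\rho$ be the minimum of their radii, $\rho_c$ and $\varepsilon$. Let $\mathcal X\subseteq[K]^n$ be the set of sequences whose frequency vector $f$ satisfies $|f-w|\le\rho$.

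*Step 3: an expensive fair sampler.* Split $M$ rewards of each arm into $n+1$ groups of size $n$. The vectors of group means $Y_0,\dots,Y_n$ are independent with law $\mathcal N(\theta,\mathrm{Id}/n)$.

If $Y_0\in A$, select $q=q^\lambda$ for the first covering ball that contains $Y_0$. Otherwise select $q=q^c$. Then draw $x_i\sim q(Y_i)$ independently for $i=1,\dots,n$.

Only finitely many local rules are used. So, for large $n$ and given $Y_0$, the $x_i$ are i.i.d. with a law in $\Sigma(\theta)$, for every $\theta$. By convexity, the law of $x$ satisfies (P1).

Let $\bar Y$ be the mean of $Y_0,\dots,Y_n$. The residuals $Y_i-\bar Y$ are independent of $\bar Y$, and their joint law does not depend on $\theta$. Therefore the probability $P(x\mid y)$ of output $x$ given $\bar Y=y$ does not depend on $\theta$.

*Step 4: a cheap test.* Let $G_a$ be the mean of the first $m_a=\lceil n(w_a+2\varepsilon)\rceil$ rewards of arm $a$. For large $n$ we have $m_a\le M$. Put

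$$
\psi(y)=\mathbb P(\|G-c\|\le\xi\rho_c\mid\bar Y=y).
$$

Given $\bar Y=y$, the $G_a$ are independent $\mathcal N(y_a,1/m_a-1/M)$, so $\psi$ does not depend on $\theta$. In the inner product of $\|\cdot\|$, the projection of $G-y$ on any unit vector has variance at most $1/n$. Passing the test requires the projection in the direction of $c-y$ to be at least $\|y-c\|-\xi\rho_c$. Hence

$$
\psi(y)\le e^{-n\varphi(y)}\quad\text{whenever }\|y-c\|\ge\rho_c.\tag{10}
$$

*Step 5: domination.* We claim that, for large $n$,

$$
P(x\mid y)\ge Q(x\mid y):=(1-n^{-3})\,\psi(y)\,w^{\otimes n}(x)\,\mathbf 1_{\mathcal X}(x)\quad\text{for all }x,y.\tag{11}
$$

The event $\{\max_i\|Y_i-\bar Y\|\le\rho\}$ is independent of $\bar Y$. By a Gaussian tail bound, its probability is at least $1-n^{-3}$ for large $n$. It suffices to show that, on this event and with $\bar Y=y$, each $x\in\mathcal X$ has probability at least $\psi(y)w^{\otimes n}(x)$ given $Y_0,\dots,Y_n$. There are three cases.

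- If $\|Y_0-c\|<2\rho_c$, every $Y_i$ lies in $B(c,4\rho_c)$. The probability is $w^{\otimes n}(x)$.
- If $Y_0\in A$, then $y$ and every $Y_i$ lie in $B(\lambda,3\rho_\lambda)$ for the selected $\lambda$, and $\|y-c\|\ge\rho_c$. By (9), the probability is $(w^\lambda)^{\otimes n}(x)\ge e^{-n\varphi(y)}w^{\otimes n}(x)$. Now apply (10).
- If $\|Y_0-c\|>\bar\rho$, then $\|y-c\|\ge\bar\rho-\rho_c$. The probability is at least $\zeta^n\ge e^{-n\varphi(y)}\ge\psi(y)$.

*Step 6: the actual sampler.* Read $m_a$ rewards of each arm $a$. Independently, draw $x'\sim w^{\otimes n}$ and toss a coin with heads probability $1-n^{-3}$. If $\|G-c\|\le\xi\rho_c$, $x'\in\mathcal X$ and the coin shows heads, return $x'$.

Otherwise, continue reading until $M$ rewards of each arm have been read, and compute $\bar Y$. Return $x$ with probability

$$
\frac{P(x\mid\bar Y)-Q(x\mid\bar Y)}{1-\sum_{x''}Q(x''\mid\bar Y)}.
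$$

By (11) this is a probability distribution.

In the analysis, $\bar Y$ is defined whether or not it is computed. Given $\bar Y=y$, the first branch returns $x$ with probability $Q(x\mid y)$, and the second does so with probability $P(x\mid y)-Q(x\mid y)$. The output therefore has the same law as in Step 3, for every $\theta$. This proves (P1).

Choose $R$ so that $|\theta-c|<R$ implies $\|\theta-c\|\le\xi\rho_c/2$. Uniformly over such $\theta$, the test fails with probability $e^{-\Omega(n)}$. Likewise $\mathbb P(x'\notin\mathcal X)=e^{-\Omega(n)}$. This proves (P2) for large $n$. ∎

### C. Fairness: proof of Proposition V.1

Represent the rewards of each arm in each epoch as an i.i.d. stack. The sampling rule reads each stack in order, and its decisions depend only on entries already read and on auxiliary randomness.

Consider one call of the sampler. Let $\mathcal G$ be generated by all earlier epochs and by everything read or drawn before the call. The starting time of the block and the preceding schedule are $\mathcal G$-measurable. Given $\mathcal G$, the unread entries are still independent with their original laws. The call occurs only when $M$ unread rewards of each arm are in storage, so it never needs an additional round.

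By (P1), the law of each arm in the block, given $\mathcal G$ and the earlier arms of the block, lies in $\Sigma(\theta)$. A regular round outside a block has law $u$ given the whole past, and in that case $u\in\Sigma(\theta)$.

The conditional law in Definition III.1 is an average of these laws, with or without the rewards of completed epochs. It lies in $\Sigma(\theta)$ because this set is closed and convex. ∎

### D. One epoch: proof of Lemma V.2

The menu is finite, so the estimates below are uniform over plans and over $|\theta|\le k$. We use three events, each of probability $1-e^{-\Omega(\ell)}$.

*Accurate estimate.* The error $|\tilde\theta-\theta|$ is smaller than $\varepsilon$ and than $R/3$ for every plan in the menu. Then every plan considered in line 2 has $|\theta-c|<R$. One of them has a target $w'$ within $\varepsilon$ of a maximizer of $\Phi(\theta,\cdot)$ over $\Sigma^\circ(\theta)$.

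*Few slow calls.* Given an accurate estimate, each of the at most $\ell$ calls is slow (not fast) with conditional probability at most $2n^{-3}\le\varepsilon/(2M)$. By the Azuma–Hoeffding inequality, at most $\varepsilon\ell/M$ calls are slow.

*Balanced refills.* Generate the refill arms in advance. Among the first $J=\lceil12\varepsilon\ell/u_{\min}\rceil$ of them, every arm occurs at least $6\varepsilon\ell$ times.

Work on these three events. A completed fast block reduces the number of unread rewards of any arm by at most $3\varepsilon n+1\le4\varepsilon n$. A slow block reduces it by at most $M$. So, at any decision time after $J$ refills, each arm has at least

$$
6\varepsilon\ell-4\varepsilon\ell-\varepsilon\ell=\varepsilon\ell
$$

unread rewards. For large $\ell$ this is at least $M$, so there are at most $J$ refills.

The rounds outside completed fast blocks therefore number at most

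$$
\lceil\varepsilon\ell\rceil+J+\varepsilon\ell+n\le16\varepsilon\ell/u_{\min}\le\ell/k
$$

for large $\ell$. This bounds the number of draws from $u$. It also gives $|f-w|\le\varepsilon'$ for the selected target $w$. By the choice of $\varepsilon$,

$$
\Phi(\theta,f)\ge\Phi(\tilde\theta,w)-\frac1{2k}\ge\Phi(\tilde\theta,w')-\frac1{2k}\ge\Phi^\circ(\theta)-\frac1k.\qquad∎
$$

### E. Sample complexity: proof of Theorem V.1

Fix $\theta$. All $o(1)$ terms in $j$ below are deterministic and do not depend on $\delta$.

(a) The levels tend to infinity. With probability $1-O(j^{-4})$, the conclusion of Lemma V.2 holds in all epochs $i\in[\sqrt j,j]$. The earlier epochs contain $O(j)=o(t_j)$ rounds. By concavity and boundedness of $\Phi(\theta,\cdot)$, on this event

$$
\Phi(\theta,N(t_j)/t_j)\ge\Phi^\circ(\theta)-o(1),\qquad C(t_j)=o(t_j).\tag{12}
$$

By Borel–Cantelli, almost surely (12) holds for all large $j$. Since $t_{j+1}-t_j=o(t_j)$, it extends to all large $t$. Theorem IV.1(a) gives the matching upper limit.

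(b) We use the method of mixtures [20]. Integrating the likelihood ratio in (5) over $\lambda\sim\mathcal N(\theta,\mathrm{Id})$ gives the mean-one martingale

$$
\prod_a(1+N_a(t))^{-1/2}\,\exp I_{\hat\theta(t),\theta}(\tilde N(t)).
$$

By Ville's inequality, for any sampling rule and any $\delta'\in(0,1)$,

$$
\mathbb P_\theta\big(\exists t:\ I_{\hat\theta(t),\theta}(\tilde N(t))\ge\beta(\delta',t)\big)\le\delta'.\tag{13}
$$

A wrong recommendation at time $t$ implies $I_{\hat\theta(t),\theta}(\tilde N(t))\ge Z(t)\ge\beta(\delta,t)$. So the error probability is at most $\delta$.

Each epoch begins with a draw from $u$. Hence $\min_aN_a(t_j)\ge u_{\min}j/2$ with probability $1-e^{-\Omega(j)}$. Combining this with (13) at $\delta'=j^{-4}$ gives $|\hat\theta(t_j)-\theta|=o(1)$ with probability $1-O(j^{-4})$.

For $\theta\in\Theta$, on this event $Z(t_j)=\Omega(j)$, while $\beta(\delta,t_j)=\log(1/\delta)+O(\log j)$. Thus $\mathbb P_\theta(\tau_\delta>t_j)=O(j^{-4})$ for each fixed $\delta$, and $\mathbb E_\theta\tau_\delta<\infty$.

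Now suppose that $T^\circ(\theta)<\infty$. By (12) and the continuity and homogeneity of $\Psi$, with probability $1-O(j^{-4})$,

$$
Z(t_j)\ge t_j\big(1/T^\circ(\theta)-o(1)\big).
$$

Let $j_\delta$ be the first index from which the right side always exceeds $\beta(\delta,t_j)$. Then $t_{j_\delta}\sim T^\circ(\theta)\log(1/\delta)$, and

$$
\mathbb E_\theta(\tau_\delta-t_{j_\delta})_+\le\sum_{j\ge j_\delta}(j+1)\,O(j^{-4})=O(1).
$$

This proves the upper bound on $\mathbb E_\theta\tau_\delta$. By (12), it also gives $\mathbb E_\theta C(\tau_\delta)\le\mathbb E_\theta C(t_{j_\delta})+O(1)=o(\log(1/\delta))$. Theorem IV.1(b) gives the matching lower bound.

Finally, a positive $u\in\bigcap_\lambda\Sigma(\lambda)$ lies in $\Sigma^\circ(\theta)$ and has $\Psi(\theta,u)>0$ for $\theta\in\Theta$. In that case all rounds are labeled regular. ∎

## Appendix C. Averaged Constraints: proof of Proposition IV.3

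The first step adapts the successive approximation argument of Keane and O'Brien [13] to pull counts.

**Lemma C.1.** For every continuous $g:\Theta\to[2,\infty)^K$, there is an almost surely finite procedure that pulls each arm $a$ exactly $g_a(\theta)$ times in expectation, for all $\theta\in\Theta$.

*Proof.* Operations and inequalities are coordinatewise. Take continuous functions $\chi_j:\mathbb R^K\to[0,1]$, compactly supported in the open set $\Theta$, such that the sets $\{\chi_j=1\}$ increase to $\Theta$.

Put $e_0=g-1$. Given a continuous $e_{j-1}\ge2^{1-j}$ on $\Theta$, let $G_j=\chi_j\,(e_{j-1}-2^{1-j})$, extended by zero. This function is nonnegative, bounded and uniformly continuous. Choose an integer $n_j\ge1$ such that $|\mathbb E_\theta G_j(Y_j)-G_j(\theta)|\le2^{-j}$ for all $\theta$, where $Y_j\sim\mathcal N(\theta,\mathrm{Id}/n_j)$. Put

$$
e_j(\theta)=e_{j-1}(\theta)-\mathbb E_\theta G_j(Y_j).
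$$

Then $e_j$ is continuous, $e_j\ge2^{-j}$ on $\Theta$, and $e_j\le3\cdot2^{-j}$ on $\{\chi_j=1\}$. Hence $\sum_j\mathbb E_\theta G_j(Y_j)=g(\theta)-1$.

Select the index $j$ with probability $\pi_j=2^{-j}/n_j$, and do nothing with the remaining probability. If $j$ is selected, pull each arm $n_j$ times to obtain $Y_j$. Then pull arm $a$ a further $G_{j,a}(Y_j)/\pi_j$ times, with unbiased random rounding. The expected count is $\sum_j2^{-j}+g_a(\theta)-1=g_a(\theta)$. ∎

*The optimal allocation.* Every maximizer of $\Psi(\theta,\cdot)$ over $\Sigma(\theta)$ is positive. Two maximizers have the same $w_{a^\star}$, since otherwise their midpoint would be strictly better. Given $w_{a^\star}$, each other $w_a$ takes the smallest value compatible with $p_a(\theta)$ and with the optimal value. Otherwise, moving a little mass from $a$ to $a^\star$ would improve the objective. The maximizer $w(\theta)$ is therefore unique. It is continuous on $\Theta$ by Berge's theorem, since $\Sigma(\theta)=p(\theta)+(1-\sum_ap_a(\theta))\mathcal S$.

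*The algorithm.* In epoch 1, pull each arm once. In epoch $j\ge2$, pull arm $a$ exactly $\lceil jw_a(\hat\theta)\rceil$ times, where the current estimate $\hat\theta$ lies in $\Theta$ almost surely. Apply the rule of §V-B at the ends of epochs and record its recommendation. By (13), it errs with probability at most $\delta$.

Let $\nu$ be the count vector when this rule triggers, and put $F_\nu(\theta)=\max_a(\nu_a+2)/w_a(\theta)$. Run Lemma C.1 with $g=F_\nu w-\nu$, and then stop. Given $\nu$, the expected final count vector is $F_\nu(\theta)w(\theta)$. Hence

$$
\mathbb E_\theta\tau_\delta=\mathbb E_\theta F_\nu(\theta),\qquad
\mathbb E_\theta N(\tau_\delta)=w(\theta)\,\mathbb E_\theta\tau_\delta\ge p(\theta)\,\mathbb E_\theta\tau_\delta .
$$

*The cost.* After $i$ epochs, each arm has at least $i$ pulls. By (13), with probability at least $1-j^{-4}$, the estimates after all epochs $i\in[\sqrt j,j]$ are within $o(1)$ of $\theta$. On this event, after epoch $j$,

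$$
N=\frac{j^2}2\big(w(\theta)+o(1)\big),\qquad Z=\frac{j^2}2\big(1/T_\Sigma^\star(\theta)+o(1)\big).
$$

As in Appendix B-E, there is an index $j_\delta$ with $j_\delta^2/2\sim T_\Sigma^\star(\theta)\log(1/\delta)$ such that the later epochs contribute $O(1)$ pulls to $\nu$ in expectation. Therefore $\mathbb E_\theta F_\nu(\theta)$ is finite for every $\delta$, and it is at most $(1+o(1))\,T^\star_\Sigma(\theta)\log(1/\delta)$ as $\delta\to0$. ∎
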